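# On the Large-Sample Limit of Koopman Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman MPC with terminal ingredients from a lifted LQR problem is locally exponentially stabilizing when its model error is below a margin that depends on the model. We ask what becomes of this controller when the model is fitted by least squares to more and more noise-free data. For an analytic odd plant with symmetric i.i.d. samples, the answer depends on the block $H$ of the limiting model that acts on the even observables. If $\rho(H)>1$, almost every initial state eventually becomes infeasible for every horizon. Under further nondegeneracy conditions, the local gain has a random limit, and the probability of closed-loop instability does not tend to zero. For quadratic dictionaries and uniform samples from a small box, we find the exact threshold. Above it, which includes every open-loop unstable plant in this class, the feasible set from $T$ samples has radius $O_P(T^{-1/4})$. We also treat generic unstable single-input plants without symmetry. With monomials of high degree and local, weakly exciting data, the fitted model is arbitrarily accurate to first order, yet no gain that stabilizes it stabilizes the plant.

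## 1. Introduction

Koopman model predictive control (MPC) replaces a nonlinear plant by a linear predictor for a vector of observables, so that each online problem is convex (Korda and Mezić, 2018). The predictor is usually fitted by extended dynamic mode decomposition (EDMD; Williams et al., 2015). Exact linear predictors exist only for special plants (Shang et al., 2026; Heeg and Worthmann, 2026), so a stability theory has to allow for model error.

Shang, Cortés and Zheng (2025) give such a theory. Their stabilizing Koopman MPC (S-KMPC) takes its terminal cost and terminal set from a linear quadratic regulator (LQR) in the lifted space. It is locally exponentially stabilizing if the closed-loop prediction error is at most $L\|x\|$ with $L$ below a margin $\delta$. Abuduweili and Liu (2026) derive an explicit margin from the derivative of the error and construct models that match a fitted linearization. They also report failures of EDMD controllers on unstable benchmarks. In both works the margin depends on the model, and neither determines whether ordinary identification ever meets it.

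We ask a question about this design: *what does S-KMPC converge to as its data improve?* The terminal ingredients force the controller to stabilize every mode of the lifted model, including modes that the plant does not have. Better data can make such modes less controllable, and hence make the controller worse.

Our first three results concern odd plants, such as the inverted pendulum, with symmetric sampling. The limiting model then has an uncontrollable block $H$.

- If $\rho(H)>1$, the feasible set collapses onto a null set, uniformly in the horizon (Theorem 1).
- Under nondegeneracy conditions, we find the limit law of the local gain. For Koopman LQR with one input and one unstable eigenvalue of $H$, it is a Cauchy law (Theorem 2).
- For monomial dictionaries on small sampling domains, we give an exact threshold for $\rho(H)>1$ in degree two with uniform state samples. We also prove $\rho(H)>1$ in all large degrees, for almost every input amplitude, when the plant Jacobian is unstable and invertible (Theorem 3).

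Theorem 4 drops symmetry. It shows that generic unstable single-input plants, identified with high-degree monomials from local and weakly exciting data, have no stabilizing gain in common with their models. Remark 2 compares these results with earlier work.

Section 2 describes the controller. Section 3 studies symmetric data, and Section 4 studies local data. Section 5 contains two examples, and Section 6 concludes. Proofs are in Appendix A.

## 2. Preliminaries and Problem Statement

Consider the plant $x^+=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and a dictionary $\Psi:\mathbb R^n\to\mathbb R^{n_z}$. Write $F=D_xf(0,0)$, $G=D_uf(0,0)$ and $J=D\Psi(0)$. The spectral radius is $\rho(\cdot)$, convergence in law is $\Rightarrow$, and $O_P$ denotes boundedness in probability. The following assumption holds throughout.

**Assumption 1.** The maps $f$ and $\Psi$ are real analytic and vanish at the origin. The pair $(F,G)$ is stabilizable and $G$ has full column rank. The entries of $\Psi$ are linearly independent, and $C\Psi(x)=x$ for $C=[I_n\ \ 0]$.

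### 2.1 Koopman LQR and stabilizing Koopman MPC

Fix $Q,R\succ0$. We call a model $z^+=Az+Bu$ *regular* if

$$P=C^\top QC+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA \tag{1}$$

has a solution $P\succeq0$ for which $A_K=A+BK$ is Schur, where $K=-(R+B^\top PB)^{-1}B^\top PA$. Such a solution is unique, and $u=K\Psi(x)$ is the *Koopman LQR*. Stabilizable and observable models, as assumed by Shang et al. (2025), are regular.

Given $\Delta\succeq0$, define $\hat P$ by

$$\hat P=A_K^\top\hat PA_K+C^\top QC+K^\top RK+\Delta .$$

Let the input set $\mathcal U$ be compact and convex and contain $\{u:u^\top Ru\le\tau\}$ for a fixed $\tau>0$. At the state $x$, S-KMPC applies the first input of the solution of

$$\min_{u_t\in\mathcal U}\ \sum_{t=0}^{N-1}\big(\|Cz_t\|_Q^2+\|u_t\|_R^2\big)+z_N^\top\hat Pz_N
\quad\text{s.t.}\quad z_{t+1}=Az_t+Bu_t,\ \ z_0=\Psi(x),\ \ z_N^\top\hat Pz_N\le\tau. \tag{2}$$

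Let $\mathcal X_N$ be the set of feasible $x$, taken to be empty if the model is not regular. We omit state constraints, as does the exponential stability theorem of Shang et al. (2025). The next lemma collects standard facts (cf. Rawlings et al., 2017, Ch. 2).

**Lemma 1.** *For a regular model, the following hold.*

1. *From any feasible $z_0$, some input sequence in $\mathcal U$ drives the model to zero asymptotically.*
2. *Near $z=0$ the MPC law is linear, $u=K_Nz$, and $A+BK_N$ is Schur. If $\Delta=0$, then $K_N=K$.*
3. *Regular models form an open set, on which $\hat P$ and $K_N$ are continuous in $(A,B,\Delta)$.*

The closed-loop Jacobian of the plant is therefore $F+GK_NJ$. The origin is locally exponentially stable if its spectral radius is below one, and unstable if it is above one.

### 2.2 Problem statement

From $T$ noise-free samples, EDMD computes

$$(A_T,B_T)=\arg\min_{A,B}\sum_{i=1}^T\|\Psi(f(x_i,u_i))-A\Psi(x_i)-Bu_i\|^2. \tag{3}$$

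Write $\mathcal X_{N,T}$ and $K_{N,T}$ for the resulting feasible set and local gain. We study them as $T\to\infty$, and as the samples concentrate at the equilibrium.

## 3. Koopman MPC with Symmetric Data

**Assumption 2.** The plant is odd: $f(-x,-u)=-f(x,u)$. The dictionary is $\Psi=\mathrm{col}(\Psi_o,\Psi_e)$, with $\Psi_o$ odd and $\Psi_e$ even and nonempty. The samples $(x_i,u_i)$ are i.i.d., and their law has a density, has bounded support, and is invariant under $(x,u)\mapsto(-x,-u)$.

This assumption holds throughout the section. We take $\Delta=\gamma I$ with $\gamma\ge0$ fixed, so $\gamma=0$ covers Koopman LQR. Put $\zeta=\mathrm{col}(\Psi_o(x),u)$ and $\Sigma=\mathbb E[\zeta\zeta^\top]$.

**Lemma 2.** *Almost surely, $(A_T,B_T)$ converges to a deterministic model*

$$A_\infty=\begin{bmatrix}A_o&0\\0&H\end{bmatrix},\qquad B_\infty=\begin{bmatrix}B_o\\0\end{bmatrix},$$

*and $\delta_T:=\|[A_T-A_\infty,\ B_T-B_\infty]\|=O_P(T^{-1/2})$. The blocks that couple $\zeta$ to the even observables satisfy*

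$$\sqrt T\,[A_T^{eo},\ B_T^{e}]\Rightarrow M=[M_z,\ M_u].$$

*Here $M$ is centered Gaussian with the covariance of $r\zeta^\top\Sigma^{-1}$, where $r=\Psi_e(f(x,u))-H\Psi_e(x)$.*

We call $(A_o,B_o)$ the *odd model*. In the fitted model, the input reaches the even observables only through sampling error.

### 3.1 Collapse of the feasible set

**Theorem 1.**

1. *Suppose $\rho(H)<1$ and the odd model is regular, with local MPC gain $K_N^o$. Then, almost surely, $K_{N,T}\to[K_N^o,\ 0]$, and $\mathcal X_{N,T}$ contains a fixed ball about the origin for all large $T$.*
2. *Suppose $\ell H=\mu\ell$ with $\ell\ne0$ and $|\mu|>1$, and put $\phi=\ell\Psi_e$. There are constants $c,\delta_0>0$ such that, whenever $\delta_T\le\delta_0$,*
$$\bigcup_{N\ge1}\mathcal X_{N,T}\subseteq\big\{x:\ |\phi(x)|\le c\,\delta_T\,(1+\|\Psi(x)\|)\big\}. \tag{4}$$
*Hence, almost surely, each $x$ outside the null set $\{\phi=0\}$ is infeasible for every horizon once $T$ is large enough.*

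The controller has to cancel the unstable coordinate $\phi(x)$ using bounded inputs whose predicted effect has size $\delta_T$. The proof uses only Lemma 1(1). Thus (4) also holds for any other terminal set from which admissible inputs drive the lifted state to zero.

### 3.2 The limit law of the gain

We now describe the controller inside the shrinking feasible set.

**Assumption 3.** The odd model is regular. The matrix $H$ has no eigenvalue on the unit circle and has $k\ge1$ eigenvalues outside it, all simple.

Choose a real matrix $\Lambda$ with $k$ independent rows such that $\Lambda H=H_u\Lambda$, where $H_u$ has these $k$ eigenvalues. Let $P_o$ and $K_o$ solve the LQR problem for the odd model. Put $\bar A=A_o+B_oK_o$ and $\tilde R=R+B_o^\top P_oB_o$. Define Gaussian matrices $Y$ and $b$ by

$$H_uY-Y\bar A=\Lambda(M_z+M_uK_o),\qquad b=\Lambda M_u+YB_o. \tag{5}$$

The first equation has a unique solution because $H_u$ and $\bar A$ have disjoint spectra. Split the gain as $K_{N,T}=[K^o_{N,T},\ K^e_{N,T}]$.

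**Theorem 2.** *Let Assumption 3 hold and fix $N$. Then $(H_u,b)$ is almost surely controllable, and $(A_T,B_T)$ is regular with probability tending to one. Moreover:*

1. *There are continuous functions $\Gamma_1,\Gamma_2$ on $\{b:(H_u,b)\text{ controllable}\}$, with $\Gamma_2$ nowhere zero, such that*
$$[K^o_{N,T},\ T^{-1/2}K^e_{N,T}]\Rightarrow[\Gamma_1(b)+\Gamma_2(b)Y,\ \ \Gamma_2(b)\Lambda]. \tag{6}$$
*For $\gamma=0$ they are*
$$\Gamma_1=K_o,\qquad\Gamma_2(b)=-\tilde R^{-1}b^\top H_u^{-\top}W_b^{-1},\qquad W_b=\sum_{t\ge1}H_u^{-t}b\tilde R^{-1}b^\top(H_u^{-t})^\top. \tag{7}$$
2. *With probability tending to one, $\mathcal X_{N,T}$ contains a ball about the origin of radius $c_TT^{-1/4}$, where $1/c_T=O_P(1)$.*
3. *If $\Lambda M$ has a density, which is always the case when $k=1$, then*
$$\liminf_{T\to\infty}\ \mathbb P\big(\rho(F+GK_{N,T}J)>\varrho\big)>0\qquad\text{for every }\varrho>0.$$

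The idea is to multiply the even coordinates by $\sqrt T$. This leaves the controller unchanged, and it turns the sampling errors into coefficients of order one in a random regular model. For $k=m=1$, $H_u=\mu$ and $\gamma=0$, the theorem gives

$$K^o_{N,T}\Rightarrow K_o-(\mu-\mu^{-1})\,Y/b, \tag{8}$$

which is a multivariate Cauchy law.

### 3.3 When the even block is unstable

Let $\Psi$ consist of all monomials of degrees $1,\dots,d$. Sample $x=\epsilon\xi$ and $u=\epsilon\sigma\nu$, where $\xi$ and $\nu$ are independent, symmetric and bounded, with densities and with covariances $\Sigma_\xi,\Sigma_\nu$. Thus $\epsilon$ sets the size of the sampling domain, and $\sigma>0$ sets the relative input amplitude. Define

$$\theta=\frac{\sigma^2}{n+4/5}\sum_{t\ge0}\operatorname{tr}\big(\Sigma_\xi^{-1}F^tG\Sigma_\nu G^\top(F^t)^\top\big)\in(0,\infty].$$

**Theorem 3.**

1. *Let $d=2$ and let $\xi$ be uniform on a centered box. For all sufficiently small $\epsilon$:*
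   - *If $\theta<1$, then $\rho(H)<1$, and almost surely S-KMPC is locally exponentially stabilizing for all large $T$.*
   - *If $\theta>1$, then $\rho(H)>1$, and $\bigcup_N\mathcal X_{N,T}$ lies in a ball about the origin of radius $O_P(T^{-1/4})$.*

   *If $\rho(F)\ge1$, then $\theta=\infty$.*
2. *Let $F$ be invertible with $\rho(F)>1$. For almost every $\sigma>0$ there is $d_0$ such that, for each $d\ge d_0$, $\rho(H)>1$ for all sufficiently small $\epsilon$.*

By Theorem 2(2), the exponent $1/4$ is exact whenever Assumption 3 holds. The number $\theta$ compares the stationary covariance that the excitation would produce with the covariance of the sampled states. A stable plant therefore also suffers the collapse if it is excited strongly enough.

## 4. Accurate Models without Symmetry

We now drop Assumption 2 and keep the monomial dictionary of degree $d\ge2$. Fix a pattern $(\xi_i,\nu_i)_{i\le T}$ and use the samples $(x_i,u_i)=(\epsilon\xi_i,\epsilon\sigma\nu_i)$ in (3). Suppose the regressors have full rank. Then, as $\epsilon\to0$, the fitted model satisfies (Appendix A.5)

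$$AJ-JF\to0,\quad B-JG\to0,\quad CA^tJ\to F^t,\quad CA^tB\to F^tG\quad(t\ge0). \tag{9}$$

The derivative of the lifted prediction error at the origin thus tends to zero, as does that of every multistep state prediction error.

We say that a property holds *for local, weakly exciting data* if the following is true. For each $T>n_z$ and almost every pattern, there is $\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0)$, the property holds for all sufficiently small $\epsilon$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and put $\lambda^\alpha=\prod_j\lambda_j^{\alpha_j}$.

**Theorem 4.** *Let $m=1$, let $(F,G)$ be controllable, and let $\rho(F)>1$. Suppose the numbers $\lambda^\alpha$, $1\le|\alpha|\le d$, are distinct. For local, weakly exciting data, $(A,B)$ is controllable, and every gain $K$ with $A+BK$ Schur has the following properties.*

1. *If $d=2$, $\lambda_1>1$ and $|\lambda_j|<1$ for $j\ge2$, then $F+GKJ$ has a real eigenvalue larger than $\lambda_1$.*
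2. *Suppose that, for some $c_0>0$,*
$$|\lambda^\alpha-\lambda_i|\ge c_0|\alpha|^{-n}\qquad\text{for all $i$ and all }|\alpha|\ge2. \tag{10}$$
*There are $c,d_0>0$, depending only on $(F,G)$, such that $d\ge d_0$ implies*
$$\|KJ\|\le\exp(-c\,d^{\,n+1})\qquad\text{and}\qquad\rho(F+GKJ)>1.$$

*Almost every real matrix $F$ satisfies (10) and the distinctness condition for all $d$.*

By Lemma 1(2), this covers Koopman LQR and S-KMPC for every choice of $Q,R,\Delta$ and $N$. In case 1 the feedback makes the plant more unstable. In case 2 the linear part of the feedback all but vanishes. The reason is that the model has many unstable eigenvalues near the products $\lambda^\alpha$, and moving them into the unit disc with one input constrains the gain on the physical state.

The margins of Shang et al. (2025) and Abuduweili and Liu (2026) are not contradicted. Theorem 4 shows that these models never meet them, however small the error in (9) becomes.

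**Remark 1 (The terminal ingredients are responsible).** Replace $\hat P$ in (2) by $C^\top P_\circ C$, where $P_\circ$ is the Riccati solution for the $n$-dimensional pair $(CAJ,CB)$. This is the usual terminal cost from a linearization (Rawlings et al., 2017, §2.5.5; Schimperna et al., 2025). The unconstrained problem from $z_0=Jx$ is strictly convex and depends on the model only through finitely many matrices $CA^tJ$ and $CA^tB$. By (9), its gain tends to the LQR gain of $(F,G)$. The same predictor and horizon therefore give local exponential stability for small $\epsilon$.

**Remark 2 (Comparison with existing results).** Brunton et al. (2016, §5.2) showed by example that a polynomial lifting can have an unstable uncontrollable mode, so that LQR software returns no controller. Our results describe the case in which the fitted model is stabilizable and a controller is returned. Uchida and Duraisamy (2022) gave an example in which a richer dictionary degrades Koopman LQR. Abuduweili and Liu (2026) proved that a Schur matrix $A$ cannot match an unstable linearization, and their design asks the modes transverse to $\operatorname{range}J$ to be Schur. Theorem 4 concerns models that do match the linearization, to any accuracy, and it excludes every gain that stabilizes them. The convergence theory of Caldarelli et al. (2024) assumes a stabilizable reference model, whereas our limit $(A_\infty,B_\infty)$ is not stabilizable when $\rho(H)>1$.

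Block structure induced by symmetry is known (Salova et al., 2019; Cibulka et al., 2022), and D'Elia et al. (2026) observed poorly conditioned controllability in symmetry-constrained models. The ratio of Gaussians in (8) is analogous to weak-instrument limits in econometrics (Staiger and Stock, 1997). The sign argument for Theorem 4(1) is akin to parity interlacing (Youla et al., 1974). We know of no earlier version of the collapse rate, the limit law, the threshold $\theta$, or the bound in Theorem 4(2).

## 5. Examples

The numbers below come from evaluating the formulas above, not from simulation.

**Example 1.** Take $x^+=2\sin x+u$, $\Psi=\mathrm{col}(x,x^2)$, $Q=R=1$ and $\gamma=0$. Sample $x$ and $u$ independently and uniformly from $[-\epsilon,\epsilon]$. Theorem 2 applies with $k=1$ for small $\epsilon$.

As $\epsilon\to0$, we have $\mu\to41/9$ and $\bar A\to(3-\sqrt5)/2$. The rescaled residual tends to $4\xi\nu+\nu^2-\frac59\xi^2$, with $\xi,\nu$ uniform on $[-1,1]$. The covariance of $(M_z,M_u)$ becomes proportional to

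$$\begin{bmatrix}1173&252\\252&1229\end{bmatrix},$$

so $t=M_z/M_u$ is Cauchy with location $0.2050$ and scale $0.9552$. By (5) and (8), the closed-loop pole is

$$\bar A-(\mu-\mu^{-1})\frac{t+\bar A-2}{t+\mu-2}.$$

It lies in $(-1,1)$ for $t$ between $1.0974$ and $3.5705$. Hence

$$\lim_{\epsilon\to0}\lim_{T\to\infty}\mathbb P(\text{Koopman LQR locally stabilizes the plant})\approx0.173.$$

With the dictionary $\Psi(x)=x$, the same limit is $1$.

The fitted model satisfies the observability assumption of Shang et al. (2025) almost surely for $T\ge3$. Indeed, the coefficient of $x^2$ in its first row, multiplied by the Gram determinant, is analytic in the data. With three generic samples and the rest at the origin, it is nonzero by Cramer's rule, since $x$, $u$ and $\sin x$ are linearly independent.

**Example 2.** The pendulum of Shang et al. (2025) is

$$x_1^+=x_1+0.02x_2,\qquad x_2^+=0.996x_2+0.1962\sin x_1+0.02u.$$

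Their dictionary $(x_1,x_2,\sin x_1)$ is odd. Append $w=1-\cos x_1$, and draw independent snapshots uniformly from their box $[-2,2]\times[-8,8]\times[-40,40]$. With $\kappa=\sin(0.16)/0.16$, we have $\mathbb E[w^+\mid x_1]=\kappa w+1-\kappa$. Therefore

$$H=1+(1-\kappa)\frac{\mathbb E[w-w^2]}{\mathbb E[w^2]}\approx1.0004>1.$$

By Theorem 1, every state with $x_1\notin2\pi\mathbb Z$ eventually becomes infeasible. Since $H$ is close to one, this may take many samples.

The first two rows of the odd model are exact. The third row of $A_o$ is $(0,\beta,\kappa)$ with $\beta>0$, and $B_o=\mathrm{col}(0,0.02,0)$. As $\kappa\ne1$, the Hautus test shows that this model is controllable and observable. By Theorem 2(3), the probability of local instability stays bounded away from zero as $T\to\infty$.

## 6. Conclusions

Convergence of a Koopman model does not imply convergence of a controller whose terminal ingredients stabilize the whole lifted state. For odd plants with symmetric data, an unstable even block makes the feasible set collapse, and under nondegeneracy conditions it leaves a random gain in the limit. For generic unstable single-input plants, first-order accuracy can coexist with the failure of every nominally stabilizing gain.

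We have not treated the boundary cases $\rho(H)=1$ and $\theta=1$, regularized regression, or data from a single trajectory. Theorem 4 is proved only for one input and weak excitation.

## Appendix A. Technical proofs

We repeatedly use the fact that a nonzero real analytic function vanishes only on a null set.

### A.1 Proof of Lemma 1

The terminal set is invariant under $A_K$. On it $Kz\in\mathcal U$, because $\hat P\succeq K^\top RK$. Continuing a feasible input sequence with $u=Kz$ proves item 1. This also shows that every point of the terminal set is feasible.

For small $z_0$, the unconstrained minimizer of (2) is feasible. Its first input is $K_Nz_0$, obtained by iterating the right side of (1) from $P_0=\hat P$. This Riccati map is monotone, and $P\preceq P_0$ and $P_1\preceq P_0$. Hence $E_j=P_j-P$ satisfies $0\preceq E_{j+1}\preceq E_j$. Completing the square gives

$$E_{N-1}\succeq E_N=(A+BK_N)^\top E_{N-1}(A+BK_N)+(K_N-K)^\top(R+B^\top PB)(K_N-K).$$

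If $(A+BK_N)v=sv$ with $|s|\ge1$, this forces $(K_N-K)v=0$. Then $A_Kv=sv$, so $v=0$. If $\Delta=0$, then $\hat P=P$ and $K_N=K$. This proves item 2.

The derivative of equation (1) with respect to $P$ is $X\mapsto X-A_K^\top XA_K$, which is invertible. The implicit function theorem gives a continuous stabilizing solution for nearby models. It is positive semidefinite by its Lyapunov equation. Item 3 follows. ∎

### A.2 Proof of Lemma 2

Order the regressors as $\varphi=\mathrm{col}(\zeta,\Psi_e(x))$. They are analytic and linearly independent, so $\mathbb E[\varphi\varphi^\top]\succ0$. The strong law gives convergence to the population least-squares fit. Products of an odd and an even function of $(x,u)$ have mean zero, so $\mathbb E[\varphi\varphi^\top]$ is block diagonal and the fit has the stated form.

Let $e_i$ be the residual of the population fit at sample $i$. The estimation error multiplied by $\sqrt T$ equals

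$$\Big(T^{-1/2}\sum_ie_i\varphi_i^\top\Big)\Big(T^{-1}\sum_i\varphi_i\varphi_i^\top\Big)^{-1}.$$

The terms $e_i\varphi_i^\top$ are bounded and centered, and the even part of $e_i$ is $r(x_i,u_i)$. The central limit theorem and Slutsky's lemma finish the proof. ∎

### A.3 Proof of Theorem 1

*Item 1.* The matrix $\mathrm{diag}(P_o,0)$ is a stabilizing solution of (1) for the limiting model. The corresponding $\hat P$ is block diagonal, so the local gain is $[K_N^o,\ 0]$. By Lemmas 1(3) and 2, the fitted gain and terminal matrix converge almost surely. The terminal set then eventually contains the image under $\Psi$ of a fixed ball.

*Item 2.* Put $\bar\ell=[0,\ \ell]$, so that $\bar\ell A_\infty=\mu\bar\ell$ and $\bar\ell B_\infty=0$. Choose a circle $\mathcal C$ about $\mu$ whose closed disc contains no other eigenvalue of $A_\infty$ and lies in $\{|s|\ge\varrho\}$ for some $\varrho>1$. For small $\delta_T$, uniformly on $\mathcal C$,

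$$g_T(s):=\bar\ell(sI-A_T)^{-1}=\frac{\bar\ell}{s-\mu}+O(\delta_T),\qquad g_T(s)B_T=O(\delta_T).$$

Let $z_0=\Psi(x)$ be feasible for some horizon. By Lemma 1(1), it starts a bounded trajectory $z_t$ with inputs $u_t\in\mathcal U$. The series $\hat z(s)=\sum_tz_ts^{-t-1}$ and $\hat u(s)=\sum_tu_ts^{-t-1}$ are analytic for $|s|>1$, and $(sI-A_T)\hat z=z_0+B_T\hat u$. On $\mathcal C$ we have $\|\hat u\|\le\max_{\mathcal U}\|u\|/(\varrho-1)$. Cauchy's theorem gives

$$0=\frac1{2\pi i}\oint_{\mathcal C}\bar\ell\hat z\,ds=\frac1{2\pi i}\oint_{\mathcal C}g_T\,(z_0+B_T\hat u)\,ds=\phi(x)+O(\delta_T)(1+\|z_0\|).$$

This is (4). The last assertion follows because $\delta_T\to0$ almost surely and $\phi\not\equiv0$. ∎

### A.4 Proof of Theorem 2

**Step 1: rescaling.** Use the coordinates $y=z_o$ and $v=\sqrt Tz_e$. In them, $C$ is unchanged, $\Delta$ becomes $\mathrm{diag}(\gamma I,\gamma T^{-1}I)$, and the local gain is the left side of (6). By Lemma 2, the model and $\Delta$ converge in law to

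$$y^+=A_oy+B_ou,\qquad v^+=Hv+M_zy+M_uu,\qquad\Delta=\mathrm{diag}(\gamma I,0). \tag{11}$$

Set $u=K_oy+u'$ and $\eta=\Lambda v+Yy$. By (5),

$$y^+=\bar Ay+B_ou',\qquad\eta^+=H_u\eta+bu'. \tag{12}$$

The remaining coordinates $v_s$ belong to the stable eigenvalues of $H$. They do not affect $(y,\eta)$.

**Step 2: controllability.** Let $\ell'H_u=\mu\ell'$ with $\ell'\ne0$, and put $\ell=\ell'\Lambda$ and $\phi=\ell\Psi_e$. We claim that $\ell r\not\equiv0$.

Otherwise $\phi(f(x,u))=\mu\phi(x)$ for all $(x,u)$. Since $(F,G)$ is stabilizable, every $x_0$ near the origin starts a plant trajectory with $x_t\to0$. Then $\phi(x_0)=\mu^{-t}\phi(x_t)\to0$. So $\phi$ vanishes near the origin, and hence everywhere, contradicting linear independence.

Equation (5) gives $\ell'b=\ell MV$, where

$$V=\begin{bmatrix}(\mu I-\bar A)^{-1}B_o\\ I+K_o(\mu I-\bar A)^{-1}B_o\end{bmatrix}.$$

We have $V\neq0$ because $[-K_o,\ I]V=I$. Therefore

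$$\mathbb E\|\ell'b\|^2=\mathbb E\big[|\ell r|^2\,\|\zeta^\top\Sigma^{-1}V\|^2\big]>0,$$

as both factors are nonzero analytic functions. A centered Gaussian vector with positive second moment is almost surely nonzero. Since the eigenvalues of $H_u$ are simple, the Hautus test shows that $(H_u,b)$ is almost surely controllable.

**Step 3: the limiting controller.** For such $b$, we have $W_b\succ0$ and $H_uW_bH_u^\top=W_b+b\tilde R^{-1}b^\top$. It follows that

$$\min_{u'}\big\{\|u'\|_{\tilde R}^2+\|H_u\eta+bu'\|^2_{W_b^{-1}}\big\}=\|\eta\|^2_{W_b^{-1}}.$$

The minimizer is $u'=\Gamma_2(b)\eta$ with $\Gamma_2$ as in (7). The matrix $H_u+b\Gamma_2(b)=W_bH_u^{-\top}W_b^{-1}$ is Schur.

By the Riccati equation of the odd model, the stage cost plus $\|y^+\|_{P_o}^2$ equals $\|y\|_{P_o}^2+\|u'\|_{\tilde R}^2$. Hence the quadratic form $\|y\|_{P_o}^2+\|\eta\|_{W_b^{-1}}^2$ solves (1) for the model (11). The closed loop is block triangular in $(\eta,y,v_s)$ with Schur diagonal blocks. So (11) is almost surely regular, and its LQR law is $u=K_oy+\Gamma_2(b)\eta$.

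For general $\gamma$, the terminal cost is the sum of the stage cost and $\gamma\|y\|^2$ along this LQR closed loop. The unconstrained MPC problem thus involves only (12), and in the coordinates $(y,\eta)$ it depends on $M$ only through $b$. Its law has the form $u=\Gamma_1(b)y+\Gamma_2(b)\eta$, with continuous coefficients. If $\Gamma_2(b)$ were zero, the closed loop would retain the eigenvalues of $H_u$, contradicting Lemma 1(2).

By Lemma 1(3), the portmanteau theorem and the continuous mapping theorem, the fitted model is regular with probability tending to one and (6) holds.

**Step 4: the inner ball.** The terminal matrix $\hat P'_T$ in the rescaled coordinates also converges in law, so it is $O_P(1)$. Since $\Psi_e$ is even and vanishes at zero, for $\|x\|\le1$ we have

$$\Psi(x)^\top\hat P_T\Psi(x)\le c\,\|\hat P_T'\|\,(\|x\|^2+T\|x\|^4).$$

Points of the terminal set are feasible, which proves item 2.

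**Step 5: instability.** If $k=1$, the covariance of $\Lambda M$ is $\Sigma^{-1}\mathbb E[(\Lambda r)^2\zeta\zeta^\top]\Sigma^{-1}$. It is positive definite by Step 2.

The map $\Lambda M\mapsto(Y,b)$ in (5) is a linear bijection. So if $\Lambda M$ has a density, $(Y,b)$ has an everywhere positive Gaussian density.

Put $J_o=D\Psi_o(0)$. As $D\Psi_e(0)=0$, the closed-loop Jacobian converges in law to

$$F+G\Gamma_1(b)J_o+G\Gamma_2(b)YJ_o.$$

For fixed $b$, its trace is a constant plus $\operatorname{tr}(YJ_oG\Gamma_2(b))$. Both $J_o$ and $G$ are injective, so $J_oG\Gamma_2(b)\ne0$. The trace, and hence the spectral radius, is unbounded in $Y$. The set of $(Y,b)$ on which the spectral radius exceeds $\varrho$ is therefore nonempty and open, and it has positive probability. The portmanteau theorem gives item 3. ∎

### A.5 Two facts about monomial dictionaries

**Rescaling.** Let $D=\mathrm{diag}(\epsilon^{|\alpha|})$, so that $\Psi(\epsilon\xi)=D\Psi(\xi)$. For both finite and population data,

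$$A=D\tilde AD^{-1},\qquad B=\epsilon^{-1}D\tilde B,$$

where $(\tilde A,\tilde B)$ is the fit for the plant $\epsilon^{-1}f(\epsilon\,\cdot,\epsilon\,\cdot)$ on the data $(\xi,\sigma\nu)$. As $\epsilon\to0$, this fit converges to the fit for the linear plant $(F,G)$. The first $n$ rows of that fit are exactly $[F,\ 0]$ and $G$.

We have $DJ=\epsilon J$, $CD=\epsilon C$ and $\epsilon^{-1}D=\mathrm{diag}(I_n,O(\epsilon))$. These identities give (9). Gains correspond through $K=\epsilon\tilde KD^{-1}$, so $KJ=\tilde KJ$.

**Counting.** If $F$ is invertible and $\rho(F)>1$, there is $c_1>0$ such that, for large $d$,

$$\#\{\alpha:\ |\alpha|\le d,\ |\alpha|\text{ even},\ |\lambda^\alpha|\ge e^{c_1d}\}\ge c_1d^n. \tag{13}$$

To see this, label the eigenvalues so that $|\lambda_1|>1$. Take the indices of even degree with $d/2\le\alpha_1\le3d/4$ and $\alpha_j\le\beta d$ for $j\ge2$, where $\beta>0$ is small and fixed.

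### A.6 Proof of Theorem 3

By Appendix A.5 and continuity of eigenvalues, we may first work with the linear plant. Let $\mathcal E$ be the even polynomials of degree at most $d$, and let $\mathcal E_0$ be those that vanish at zero. Let $\Pi$ be the orthogonal projection onto $\mathcal E_0$ in $L^2$ of the law of $\xi$. Define

$$\mathcal K_\sigma\psi(\xi)=\mathbb E_\nu\,\psi(F\xi+\sigma G\nu),$$

which maps $\mathcal E$ to itself. Then $H$, acting on row vectors, represents $\mathcal H_\sigma=\Pi\mathcal K_\sigma|_{\mathcal E_0}$.

*Item 1.* Identify $\xi^\top S\xi$ with the symmetric matrix $S$. The coordinates of $\xi$ are independent with kurtosis $9/5$, so the normal equations give $\Pi1=S_0:=\Sigma_\xi^{-1}/(n+4/5)$. Thus

$$\mathcal H_\sigma(S)=F^\top SF+\sigma^2\operatorname{tr}(SG\Sigma_\nu G^\top)\,S_0.$$

This is a rank-one perturbation of $\mathcal H_0$. For $|s|>\rho(F)^2$, the determinant lemma gives

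$$\det(s-\mathcal H_\sigma)=\det(s-\mathcal H_0)\,(1-g(s)),\qquad g(s)=\sum_{t\ge0}g_ts^{-t-1}.$$

Here $g_t=\sigma^2\operatorname{tr}(S_0F^tG\Sigma_\nu G^\top(F^t)^\top)\ge0$, with $g_0>0$ and $\sum_tg_t=\theta$. If $\rho(F)\ge1$, stabilizability implies that a left eigenvector for an eigenvalue of largest modulus does not annihilate $G$. Then $g_t\ge c\,\rho(F)^{2t}$ and $\theta=\infty$.

Suppose $\theta<1$. Then $F$ is Schur and $|g(s)|<1$ for $|s|\ge1$, so $\rho(H)<1$ for small $\epsilon$. The odd model tends to the regular model $(F,G)$ as $\epsilon\to0$. By Lemma 1, $F+GK_N^o$ is Schur for small $\epsilon$, and Theorem 1(1) gives the claim.

Suppose $\theta>1$. On $(\max\{1,\rho(F)^2\},\infty)$, the function $g$ decreases from a limit above one to zero, with $g'<0$. So $g(\mu)=1$ at a simple eigenvalue $\mu>1$. Its eigenvector is

$$S=\sum_{t\ge0}\mu^{-t-1}(F^t)^\top S_0F^t\succ0.$$

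For small $\epsilon$, the simple real eigenvalue and its positive definite eigenfunction persist. Then (4) gives $\|x\|^2\le c'\delta_T(1+\|x\|^2)$ on the feasible sets. Once $\delta_T$ is small, this yields $\|x\|^2\le2c'\delta_T=O_P(T^{-1/2})$.

*Item 2.* Let $\chi_\sigma(s)=\det(s-\mathcal H_\sigma)$. We first show that its coefficients are polynomials of degree at most $d$ in $\sigma$.

With $\psi_0=1-\Pi1$, we have $\Pi\psi=\psi-\psi(0)\psi_0$ on $\mathcal E$. The operator $\Pi\mathcal K_\sigma$ maps $\mathcal E$ into the hyperplane $\mathcal E_0$, so its characteristic polynomial on $\mathcal E$ is $s\chi_\sigma(s)$. For large $|s|$, the determinant lemma gives

$$s\chi_\sigma(s)=\det(s-\mathcal K_\sigma)\sum_{t\ge0}s^{-t}(\mathcal K_\sigma^t\psi_0)(0).$$

The operator $\mathcal K_\sigma$ is block triangular by degree, with diagonal blocks independent of $\sigma$. Its characteristic polynomial is therefore independent of $\sigma$. Also,

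$$(\mathcal K_\sigma^t\psi_0)(0)=\mathbb E\,\psi_0\Big(\sigma\sum_{j<t}F^jG\nu_j\Big)$$

for independent copies $\nu_j$ of $\nu$. This has degree at most $d$ in $\sigma$, which proves the assertion.

The roots of $\chi_0$ are the $\lambda^\alpha$ of positive even degree. By Jensen's formula and (13), for large $d$ some $s_0$ on the unit circle satisfies $|\chi_0(s_0)|\ge\exp(c_1^2d^{n+1})$. The real polynomial $\pi_d(\sigma)=\operatorname{Re}(\chi_\sigma(s_0)/\chi_0(s_0))$ has degree at most $d$, and $\pi_d(0)=1$.

Fix $I=[0,\bar\sigma]$ and let $E_d=\{\sigma\in I:\rho(\mathcal H_\sigma)\le1\}$. On $E_d$ we have $|\pi_d|\le2^{n_z}\exp(-c_1^2d^{n+1})$. The inequality of Remez (1936) states that

$$\sup_I|\pi|\le(4|I|/|E|)^d\sup_E|\pi|$$

for every real polynomial $\pi$ of degree at most $d$ and every $E\subseteq I$ of positive measure. Hence

$$|E_d|\le4\bar\sigma\,2^{n_z/d}\exp(-c_1^2d^n).$$

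Since $n_z=O(d^n)$, these bounds are summable. By the Borel–Cantelli lemma, almost every $\sigma$ has $\rho(\mathcal H_\sigma)>1$ for all large $d$. For each such $d$, the strict inequality persists for small $\epsilon$. ∎

### A.7 Proof of Theorem 4

**Step 1: the limiting model.** Write $\Psi(F\xi)=A_0\Psi(\xi)$. Then $A_0=\mathrm{diag}(F,H_0)$, where $H_0$ has characteristic polynomial

$$h(s)=\prod_{2\le|\alpha|\le d}(s-\lambda^\alpha).$$

The distinctness assumption makes $F$ diagonalizable and invertible.

Let $Z$ have columns $\mathrm{col}(\Psi(\xi_i),\nu_i)$. It has full row rank for almost every pattern. Let $\omega$ be the last column of $Z^\top(ZZ^\top)^{-1}$, so that $\sum_i\omega_i\nu_i=1$. We have

$$\Psi(F\xi_i+\sigma G\nu_i)=A_0\Psi(\xi_i)+\sigma\nu_iD\Psi(F\xi_i)G+O(\sigma^2).$$

So, as $\epsilon\to0$ and then $\sigma\to0$, the rescaled fit converges to $(A_0,B_0)$, where

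$$B_0=\sum_i\omega_i\nu_iD\Psi(F\xi_i)G=\mathrm{col}(G,B_2).$$

**Step 2: controllability.** Let $\ell_j$ be left eigenvectors of $F$. Then $\ell_jG\ne0$ for each $j$. The left eigenvectors of $A_0$ correspond to the polynomials $\phi_\alpha(x)=\prod_j(\ell_jx)^{\alpha_j}$. Their products with $B_0$ are $\sum_i\omega_i\nu_iD\phi_\alpha(F\xi_i)G$, which are rational functions of the pattern.

At $\nu=(1,0,\dots,0)$ and generic $\xi_i$, this sum equals

$$D\phi_\alpha(F\xi_1)G=\sum_{j:\,\alpha_j>0}\alpha_j(\ell_jG)\,\phi_{\alpha-e_j}(F\xi_1),$$

a nonzero polynomial in $\xi_1$. So $(A_0,B_0)$ is controllable for almost every pattern, and so are all nearby pairs.

Let $\mathcal P$ be the compact set of real monic polynomials of degree $n_z$ with all roots in the closed unit disc. For a controllable single-input pair, a gain is determined by its closed-loop characteristic polynomial $p$. By Ackermann's formula, it is continuous in the pair and in $p$. Any strict inequality between continuous functions of the gain that holds at $(A_0,B_0)$ for all $p\in\mathcal P$ therefore holds for all stabilizing gains of nearby pairs. As $KJ=\tilde KJ$, it suffices to work at $(A_0,B_0)$.

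**Step 3: an interpolation identity.** Let $K=[K_x,\ K_2]$ assign $p\in\mathcal P$, so that $KJ=K_x$. Put $a(s)=\det(sI-F)$ and $q(s)=\det(sI-F-GK_x)$. The determinant lemma gives

$$q(s)=a(s)-K_x\operatorname{adj}(sI-F)G,\qquad p(s)=h(s)q(s)-a(s)K_2\operatorname{adj}(sI-H_0)B_2.$$

Evaluating at the eigenvalues of $F$ yields

$$-K_x\operatorname{adj}(\lambda_iI-F)G=q(\lambda_i)=\frac{p(\lambda_i)}{h(\lambda_i)}. \tag{14}$$

The data pattern does not appear in (14).

**Step 4: the two conclusions.** In case 1, $p(\lambda_1)>0$. The real monic polynomial $h$ has the simple root $\lambda_1^2>\lambda_1$, and its other roots have modulus below $\lambda_1$. So $h(\lambda_1)<0$, and (14) gives $q(\lambda_1)<0$. As $q$ is monic, it has a real root larger than $\lambda_1$.

In case 2, apply (13) to the large factors of $h(\lambda_i)$ and (10) to the others. For large $d$,

$$\log|h(\lambda_i)|\ge\tfrac12c_1^2d^{n+1}-O(d^n\log d),\qquad|p(\lambda_i)|\le(1+\rho(F))^{n_z}=e^{O(d^n)}.$$

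By controllability, the vectors $\operatorname{adj}(\lambda_iI-F)G$ are nonzero eigenvectors of $F$, so they form a basis. Now (14) gives $\|K_x\|<\exp(-c\,d^{n+1})$ for $d\ge d_0$, with $c$ and $d_0$ depending only on $(F,G)$. After increasing $d_0$, this bound implies $\rho(F+GK_x)>1$.

**Step 5: genericity.** For $\alpha\ne\alpha'$, the product of $\lambda^\alpha-\lambda^{\alpha'}$ over all orderings of the eigenvalues is a polynomial in $F$. It is nonzero at a diagonal matrix of distinct primes. Distinctness therefore holds for all $d$ and almost every $F$.

Near a matrix with simple nonzero eigenvalues, let $y\in\mathbb R^j$, $j\le n$, list the logarithms of the moduli of the real eigenvalues and of the conjugate pairs. The map $F\mapsto y$ is a submersion, so preimages of null sets are null. For $|\alpha|\ge2$, we have $\log|\lambda^\alpha/\lambda_i|=\beta\cdot y$ for an integer vector $\beta$ with $\|\beta\|_1\le|\alpha|+1$. Its entries sum to $|\alpha|-1$, so $\beta\ne0$.

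Within a bounded set, $\{y:|\beta\cdot y|<\|\beta\|^{-n}\}$ has measure $O(\|\beta\|^{-n-1})$, which is summable over $\beta\in\mathbb Z^j\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $y$ satisfies $|\beta\cdot y|\ge c(y)\|\beta\|^{-n}$ for all $\beta\ne0$, with $c(y)>0$. Since $|\lambda^\alpha-\lambda_i|\ge|\lambda_i|\,|e^{\beta\cdot y}-1|$, condition (10) follows. ∎
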